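# MINIMAX ESTIMATION OF INTEGRATED POWERS OF A HÖLDER DENSITY WITH UNRESTRICTED SUPPORT: A LOCAL PROJECTION APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact order of the minimax root mean square error for estimating $\int f^p$ when the density $f$ lies in a given isotropic Hölder ball on $\mathbb R^d$ and nothing is assumed about its support or tails. The result covers every real $p>1$, every smoothness $s>0$ and every dimension $d$, with no logarithmic gap. The rate is the sum of the Bickel–Ritov rate and a tail term whose form depends on whether $p$ is an integer. We obtain necessary and sufficient conditions for root-$n$ estimation, and efficient estimators when the nonparametric terms of the rate are negligible. Over the same balls we find the exact minimax rate for the $L_p$ norm for every non-integer $p>1$. The estimators use the smoothness and the radius of the ball.

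**Keywords:** Integral functionals; quadratic functionals; Rényi entropy; projection methods; unbounded support; minimax rates.

**AMS Subject Classification (2010):** 62G05; 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with unknown density $f$, and for $p>1$ let

$$I_p=I_p(f)=\int f(x)^p\,dx .$$

This functional determines the norm $\|f\|_p$ and the Rényi entropy $(1-p)^{-1}\log I_p$. For $p=2$ it is the first member of the family of integrated squared derivatives on which plug-in bandwidth selection relies.

When $f$ has $s$ derivatives on a bounded domain, the benchmark rate for smooth integral functionals is $n^{-1/2}+n^{-4s/(4s+d)}$, so that root-$n$ estimation begins at $s=d/4$ (see Bickel and Ritov, 1988, Birgé and Massart, 1995, Laurent, 1996, Kerkyacharian and Picard, 1996, and Tchetgen et al., 2008). On the whole space, integrability conditions are usually added. Bickel and Ritov (1988) require a square integrable Hölder envelope, and Giné and Nickl (2008) work in Sobolev balls. Tenreiro (2020) carries projection estimators from an interval to the real line by means of the Hermite basis, assuming that the derivatives of $f$ are bounded and also square integrable against polynomial weights. This raises the question of what can be achieved when boundedness of the derivatives is the only assumption.

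The closest results are those of Goldenshluger and Lepski (2022a, 2022b), who study $\|f\|_p$ over Nikolskii classes on $\mathbb R^d$, a scale that includes the Hölder balls (see Cleanthous et al., 2024, for adaptation when $p=2$). They show that integer and non-integer $p$ behave differently. They give lower bounds in both cases, and rate-optimal estimators of the norm for integer $p$. The rate for the norm does not determine the rate for $I_p$, because the norm is hardest to estimate where it is nearly zero. For $I_2$ their lower bound excludes root-$n$ estimation when $s<d/3$, and they leave its sharpness open (2022a, Section 3.6). For Shannon entropy, Han et al. (2020) obtain exact rates when $s\le2$ and smoothness is measured in an integral norm. On Hölder balls their bounds differ by a power of $\log n$ (see also Jiao et al., 2018).

This paper has two aims: 1) to find the exact minimax rate for $I_p$ over Hölder balls on $\mathbb R^d$, for all $p>1$, $s>0$ and $d\ge1$; 2) to do the same for $\|f\|_p$ in the remaining case of non-integer $p$.

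Several of our tools are borrowed. Polynomial approximation and moment matching for non-smooth functionals come from Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016). The truncation of products of multiresolution components, for a fixed number of factors, comes from Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Resolutions that depend on the height of the density appear in density estimation (Juditsky and Lambert-Lacroix, 2004, Goldenshluger and Lepski, 2014) and in testing a known density (Balakrishnan and Wasserman, 2019, Chhor and Carpentier, 2021).

Two further ideas lead to the exact rates. For non-integer $p$, we let the number of factors in the truncated products grow like $\log n$. We can then estimate polynomials in $f$ itself, rather than in a smoothed version of $f$. This removes any need for nonnegative kernels, and with it the restriction $s\le2$, and it gives the right power of the logarithm. For integer $p$, we hide fine oscillations of $f$ behind randomly placed bumps that are too low to be located from the sample. The estimator that matches this lower bound uses its finest resolutions only where observations are scarce.

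Section 2 introduces the basic statistics and states the result for $I_p$. Section 3 deals with the norm. In Section 4 we show that quadratic statistics cannot attain the minimax rate for $I_2$ when $s<d/2$. The proofs are collected in Section 5.

## 2. Local projection estimators of $I_p$

For $s>0$ put $s_0=\lceil s\rceil-1$ and

$$\|f\|_{(s)}=\max_{|\alpha|\le s_0}\|\partial^\alpha f\|_\infty+\max_{|\alpha|=s_0}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{s-s_0}} .$$

Let $\mathscr F$ be the set of all densities on $\mathbb R^d$ with $\|f\|_{(s)}\le L$, where $L>0$. We write

$$\sigma=s/d,\qquad \operatorname{rms}(Z)=(\mathrm EZ^2)^{1/2},\qquad \nu_n(g)=\frac1n\sum_{i=1}^n\{g(X_i)-\mathrm Eg(X_i)\}.$$

The letters $c$ and $C$ denote positive constants depending only on $p,s,d,L$. All asymptotic bounds are uniform over $\mathscr F$, and $n$ is taken large enough.

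For a cube $Q$ of volume $|Q|$, let $\bar f_Q$ be the mean of $f$ over $Q$. Let $\Pi_Q$ be the orthogonal projection of $L_2(Q)$ on the polynomials of degree at most $s_0$. Its kernel is bounded by $C/|Q|$, so Taylor's formula gives

$$\sup_Q|f-\Pi_Qf|\le C|Q|^\sigma,\qquad \sup_Qf\le C(\bar f_Q+|Q|^\sigma).\tag{1}$$

Fix a dyadic partition of $\mathbb R^d$ into cubes of volume $v\le1$, which we call the *base cubes*. For $j\ge0$, let $\Pi_j$ act as $\Pi_Q$ on each dyadic cube of volume $v_j=2^{-jd}v$. Let $K_0$ be the kernel of $\Pi_0$, let $K_j$ be that of $\Pi_j-\Pi_{j-1}$ for $j\geq 1$, and put $f_j(x)=\mathrm EK_j(x,X_1)$. Then $f=\sum_jf_j$, and

$$\|f_j\|_1\le C,\qquad |f_0|\le C\bar f_Q\ \text{ on each base cube }Q,\qquad |f_j|\le Cv_j^\sigma\ \ (j\ge1).\tag{2}$$

Given $m\ge1$, form $m+1$ disjoint blocks of $n'=\lfloor n/(m+1)\rfloor$ observations. Let $\hat f^{(i)}_j(x)$ be the average of $K_j(x,\cdot)$ over the $i$th block. For a bounded weight $w$ and $\mathbf j=(j_1,\dots,j_m)$, the statistic

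$$\hat J_{\mathbf j}(w)=\int w\prod_{i=1}^m\hat f^{(i)}_{j_i}\qquad\text{is unbiased for}\qquad J_{\mathbf j}(w)=\int w\prod_{i=1}^mf_{j_i}.$$

Our estimators are built from finitely many of these statistics, with weights chosen from other observations. The choices are given in Section 5. To state their performance, define the tail term

$$\tau_n=\begin{cases} n^{-\frac{(p-1)s}{s+d}-\frac{s}{2s+d}}, & p\in\{2,3,\dots\},\\[2mm] n^{-\frac{(p-1)s}{s+d}}\,(\log n)^{-\frac{(p-1)(s+2d)}{s+d}}, & p\notin\mathbb N,\end{cases}$$

and put

$$r_n=n^{-1/2}+n^{-4s/(4s+d)}+\tau_n .$$

**Theorem 1.** *Let $p>1$, $s>0$, $d\ge1$ and $L>0$.*

(a) Upper bound. *There is an estimator $\hat I_p$, depending on $p,s,d,L$, such that*
$$\sup_{f\in\mathscr F}\operatorname{rms}(\hat I_p-I_p)\le Cr_n .$$

(b) Asymptotic normality. *If $s>d/4$ and $\tau_n=o(n^{-1/2})$, then for every $f\in\mathscr F$*
$$n^{1/2}(\hat I_p-I_p)\xrightarrow{d}N\big(0,\,p^2\operatorname{Var}(f(X_1)^{p-1})\big).$$

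(c) Lower bound. *Every estimator $\tilde I$ satisfies*
$$\sup_{f\in\mathscr F}\operatorname{rms}(\tilde I-I_p)\ge cr_n .$$

**Remark 1.** Comparing exponents gives the following conditions.

| Power | The minimax rate is $n^{-1/2}$ if and only if |
|---|---|
| $1<p\le3/2$ | never |
| $p>3/2$, not an integer | $s/d\ge\max\{1/4,\ 1/(2p-3)\}$ |
| $p=2$ | $s/d\ge(\sqrt{17}-1)/8=0.390\ldots$ |
| $p=3,4,\dots$ | $s/d\ge1/4$ |

The threshold for $I_2$ is therefore neither $1/4$ nor $1/3$, and the lower bound for $I_2$ in Goldenshluger and Lepski (2022a) is not sharp on Hölder balls. For $p=3$ the tail term dominates when $s/d<(\sqrt{73}-5)/24$. For integers $p\ge4$ it never does. The variance in (b) is the nonparametric information bound (see Laurent, 1996).

**Remark 2.** For a sufficiently small fixed $\iota>0$, the rate $r_n$ is also minimax for the Rényi entropy over $\{f\in\mathscr F:I_p(f)\ge\iota\}$. Indeed, the logarithm is bi-Lipschitz on $[\iota,L^{p-1}]$, and the priors used for (c) give this subclass probability tending to one.

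## 3. Estimation of the $L_p$ norm

Over the whole of $\mathscr F$ the norm can be arbitrarily small, so it needs a separate analysis. For integer $p$ its minimax rate is $n^{-1/2}+n^{-s/(s+d)}$ (Goldenshluger and Lepski, 2022a, 2022b). The next result covers all other $p>1$.

**Theorem 2.** *Let $p>1$ be a non-integer, and let $s>0$, $d\ge1$ and $L>0$. Then, with the infimum taken over all estimators,*

$$\inf_{\tilde N}\sup_{f\in\mathscr F}\operatorname{rms}\big(\tilde N-\|f\|_p\big)\asymp n^{-1/2}+\Big(n^{-\frac s{s+d}}(\log n)^{-\frac{s+2d}{s+d}}\Big)^{1-1/p}.$$

**Remark 3.** For non-integer $p$, the norm can be estimated at the rate $n^{-1/2}$ over $\mathscr F$ if and only if $p>2$ and $s\ge dp/(p-2)$.

## 4. Quadratic estimators of $I_2$

Kernel, Fourier, Hermite and wavelet estimators of $I_2$ with non-random tuning, with or without their diagonal terms, can be written as

$$U=\frac1{n(n-1)}\sum_{i\ne j}H(X_i,X_j).\tag{3}$$

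**Theorem 3.** *For every bounded, symmetric and non-random $H$, possibly depending on $n$, the statistic (3) satisfies*
$$\sup_{f\in\mathscr F}\operatorname{rms}(U-I_2)\ge cn^{-2s/(2s+d)} .$$

**Remark 4.** For $s<d/2$ this bound exceeds $r_n$ by a power of $n$. In particular, if $(\sqrt{17}-1)/8<s/d<1/2$, then $I_2$ can be estimated efficiently although no statistic of the form (3) is root-$n$ consistent uniformly over $\mathscr F$ in mean square. Cai and Low (2005) found a similar failure of quadratic rules in the Gaussian sequence model, where its cause is sparsity.

## 5. Proofs

### 5.1. Proof of Theorem 1

We begin with five propositions needed for the upper bound. For a base cube $Q$ put

$$B_Q=\bar f_Q+v^\sigma,\qquad a_{0,Q}=B_Q,\qquad a_{j,Q}=v_j^\sigma\quad(j\ge1).$$

**Proposition 1.** *If $j_1\ge\dots\ge j_m$, then, with $C$ independent of $m$,*

$$\operatorname{Var}\hat J_{\mathbf j}(w)\le\frac{C^m}{n'}\sum_Q\sup_Qw^2\ \mathrm P(X_1\in Q)\prod_{i=2}^m\Big(a_{j_i,Q}^2+\frac{B_Q}{n'v_{j_i}}\Big),$$

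*where the sum runs over the base cubes.*

*Proof:* Write each factor as its mean plus a centred term. Since the blocks are independent, $\hat J_{\mathbf j}-J_{\mathbf j}$ is a sum of orthogonal terms indexed by the nonempty sets $S\subset\{1,\dots,m\}$. The term indexed by $S$ has variance at most $(n')^{-|S|}\mathrm EH_S^2$, where

$$H_S\big((y_i)_{i\in S}\big)=\int w(x)\prod_{i\notin S}f_{j_i}(x)\prod_{i\in S}K_{j_i}(x,y_i)\,dx$$

is evaluated at independent observations.

Let $Q_j(x)$ be the dyadic cube of volume $v_{\max(j-1,0)}$ containing $x$. Then $|K_j(x,y)|\le Cv_j^{-1}1\{y\in Q_j(x)\}$. Let $i_0=\min S$ and $S'=S\setminus\{i_0\}$, and suppose that $y_{i_0}$ lies in the base cube $Q$.

Since dyadic cubes are nested, $H_S$ vanishes unless $y_i\in Q_{j_i}(y_{i_0})$ for all $i\in S'$. By (1), this event has conditional probability at most $\prod_{i\in S'}CB_Qv_{j_i}$. By (2),

$$|H_S|\le C^m\sup_Q|w|\prod_{i\notin S}a_{j_i,Q}\prod_{i\in S'}v_{j_i}^{-1}.$$

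Hence

$$(n')^{-|S|}\mathrm EH_S^2\le\frac{C^m}{n'}\sum_Q\sup_Qw^2\ \mathrm P(X_1\in Q)\prod_{i\notin S}a_{j_i,Q}^2\prod_{i\in S'}\frac{B_Q}{n'v_{j_i}} .$$

If $1\notin S$, replace $a_{j_1,Q}$ by $a_{j_{i_0},Q}$, which is at least as large. Summing over $S$ gives the result. ■

In what follows, $\varrho_n$ denotes any sequence of the form
$$o(n^{-1/2})+C\big(n^{-4\sigma/(4\sigma+1)}+\tau_n\big).$$

**Proposition 2.** *Let $m$ be an integer with $1\le m\le p$. For each bounded measurable $w$ there is a statistic $\hat J$ such that, whenever $|w|\le f^{p-m}$ (with $f^0=1$),*

$$\operatorname{rms}\Big(\hat J-\int wf^m-\nu_n(mwf^{m-1})\Big)\le\varrho_n .$$

*Proof:* For $m=1$ take the sample mean of $w$. For $m\ge2$ take $v\asymp n^{-1/(\sigma+1)}$ and put $\beta=v^\sigma$, so that $\beta\asymp1/(nv)$. Expand $f^m=\sum_{\mathbf j}\prod_if_{j_i}$.

*Step 1: tuples with at most one positive index.* These contribute $\int w\{mf_0^{m-1}f-(m-1)f_0^m\}$. An unbiased estimator is

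$$\frac m{n'}\sum_{X_l\in\text{block }1}w(X_l)\prod_{i=2}^m\hat f_0^{(i)}(X_l)-(m-1)\hat J_{(0,\dots,0)}(w).$$

Decompose it as in Proposition 1. Each kernel $H_S$ is bounded by $Cv^{1-|S|}$ and vanishes unless its arguments lie in one base cube. The terms with $|S|\ge2$ therefore have variance $O(n^{-1}(nv)^{-1})=o(n^{-1})$.

The terms with $|S|=1$ are centred block averages of functions $g_1,\dots,g_m$, where

$$g_1=mwf_0^{m-1}-(m-1)\Pi_0(wf_0^{m-1}),\qquad g_i=\Pi_0\big(mwff_0^{m-2}-(m-1)wf_0^{m-1}\big)\quad(i\ge2).$$

Their sum satisfies, uniformly on $\mathbb R^d$,

$$\sum_ig_i=mwf_0^{m-1}+m(m-1)\Pi_0\big(wf_0^{m-2}(f-f_0)\big)=mwf^{m-1}+O(\beta).\tag{4}$$

*Step 2: the other tuples.* Up to a multiplicity of at most $m!$, we may suppose that the positive indices are $j_1\ge\dots\ge j_{k+1}$, with $k\ge1$. Put

$$u=(v_{j_2}\cdots v_{j_{k+1}})^{1/k},\qquad\Delta=j_1-j_{k+1},\qquad\gamma=\min\{1,p-k-1\}\in[0,1].$$

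Note that $v_{j_1}\le u2^{-\Delta d/k}$.

The function $G=f+|f_0|$ is bounded and integrable, and $|wf_0^{m-k-1}|\le CG^\gamma$. By Hölder's inequality and (2), $\int G^\gamma|f_j|\le Cv_j^{\sigma\gamma}$ for $j\ge1$. We apply this to $j_{k+1}$ and bound the other positive-index factors uniformly:

$$|J_{\mathbf j}(w)|\le\int|w|\prod_i|f_{j_i}|\le Cu^{\sigma k}v_{j_1}^{\sigma\gamma}\Big(\frac{v_{j_1}}{v_{j_{k+1}}}\Big)^{\sigma(1-\gamma)}\le Cu^{\sigma(k+\gamma)}2^{-\Delta s/k}.\tag{5}$$

For $j\ge1$ we have $a_{j,Q}^2\le\beta^2\le CB_Q/(nv_j)$. Also $B_Q\le C$. Proposition 1 therefore gives

$$\operatorname{rms}(\hat J_{\mathbf j}-J_{\mathbf j})\le Cn^{-1/2}(nu)^{-k/2}.\tag{6}$$

Estimate $J_{\mathbf j}$ by $\hat J_{\mathbf j}$ if $n^{-1/2}(nu)^{-k/2}\le u^{\sigma(k+\gamma)}2^{-\Delta s/k}$, and by zero otherwise. Only finitely many tuples are retained.

Call the vector $(j_i-j_{k+1})_{i\le k}$ the *shape* of the tuple. There are at most $(\Delta+1)^k$ shapes for each $\Delta$, and for each shape $u$ runs through a geometric sequence. In particular, (5) justifies integrating the expansion term by term.

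For a given shape, the sum over $u$ of the smaller of (5) and (6) is at most a constant times their value where they cross. It is thus at most $C2^{-c\Delta}n^{-\rho}$, where

$$\rho=\frac{(k+1)\sigma(k+\gamma)}{2\sigma(k+\gamma)+k}.$$

By Minkowski's inequality, the total error for this $k$ is $O(n^{-\rho})$.

If $\gamma=1$, then
$$\frac1\rho=\frac2{k+1}+\frac k{(k+1)^2\sigma}\le1+\frac1{4\sigma},$$
so $\rho\ge4\sigma/(4\sigma+1)$.

If $\gamma<1$, then $k+\gamma=p-1$, and $\rho$ is a weighted mean of $1/2$ and $\sigma(p-1)$ with positive weights. When $\sigma(p-1)>1/2$, this gives $\rho>1/2$. When $\sigma(p-1)\le1/2$, it gives $\rho\ge\sigma(p-1)$, and then $n^{-\rho}=o(\tau_n)$ for non-integer $p$.

*Step 3: the remaining case.* Here $p=m=k+1$ is an integer and $\sigma k\le1/2$. We replace the rule of Step 2 by one that depends on the data. Put

$$x=u/v\le1,\qquad x_*=n^{-1/(k(2\sigma+1))},$$

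so that $\tau_n\asymp\beta^kx_*^{\sigma k}=\beta^kn^{-1/2}x_*^{-k/2}$.

If $x<x_*2^{\Delta d/(2k^2)}$, estimate $J_{\mathbf j}$ by zero. By (5), these tuples cost at most $C\tau_n2^{-\Delta s/(2k)}$ for each shape.

Otherwise put $t=(x/x_*)^{\sigma k}\ge1$. Let $N_Q$ be the number of observations of block $m+1$ in the base cube $Q$, and let $E$ be the union of the cubes with $N_Q\le t$. Estimate $J_{\mathbf j}(w)$ by $\hat J_{\mathbf j}(w1_E)$.

The complement of $E$ has volume at most $nv/t\le C/(t\beta)$. Hence

$$|J_{\mathbf j}(w1_{E^c})|\le\frac{Cu^{\sigma(k+1)}2^{-\Delta s/k}}{t\beta}\le C\tau_nx^\sigma2^{-\Delta s/k}.\tag{7}$$

With $\mu_Q=\mathrm EN_Q$ we have $B_Q\le C\beta(\mu_Q+1)$ and $\mathrm P(N_Q\le t)\le\exp(t-\mu_Q/2)$. Treating $\mu_Q\le4t$ and $\mu_Q>4t$ separately gives $B_Q^k\,\mathrm P(N_Q\le t)\le C(t\beta)^k$. We apply Proposition 1 conditionally on $E$ and take expectations:

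$$\operatorname{rms}\big(\hat J_{\mathbf j}(w1_E)-J_{\mathbf j}(w1_E)\big)\le Cn^{-1/2}\Big(\frac{t\beta}{nu}\Big)^{k/2}\le C\tau_n(x/x_*)^{-k/4}.\tag{8}$$

For each shape, the sum of (7) and (8) over $x_*2^{\Delta d/(2k^2)}\le x\le1$ is at most $C\tau_n2^{-c\Delta}$. The total error in this case is therefore $O(\tau_n)$.

Finally, add the estimators of all tuples and average over the permutations of the sample. Averaging does not increase the rms of the remainder, and it turns the linear terms of Step 1 into $\nu_n(\sum_ig_i)$. The result follows from (4). ■

The next bound is cruder, but its constant grows only exponentially with the degree.

**Proposition 3.** *Let $1\le m\le\min\{nv^{1+\sigma},n-1\}$ and $\epsilon=s/(4(s+d))$. For each measurable $w$ with $|w|\le1$ there is a statistic $\hat J$ with the following property. If $B\ge v^\sigma$ and $w$ vanishes on the base cubes where $\bar f_Q>B$, then*

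$$\operatorname{rms}\Big(\hat J-\int wf^m\Big)\le C^mB^{m-1}n^{-\epsilon},$$

*with $C$ independent of $m$.*

*Proof:* For $m=1$ take the sample mean. Let $m\ge2$ and $|\mathbf j|=\sum_ij_i$. Where $w\ne0$ we have $|f_j|\le CB2^{-js}$ for all $j\ge0$. Using the $L_1$ bound in (2) for the factor with the smallest index gives

$$|J_{\mathbf j}|\le C^mB^{m-1}2^{-s|\mathbf j|/2}.$$

Since $B/(n'v_j)\le4Bm2^{jd}/(nv)\le4B^22^{jd}$, Proposition 1 gives

$$\operatorname{rms}(\hat J_{\mathbf j}-J_{\mathbf j})\le C^mB^{m-1}n^{-1/2}2^{d|\mathbf j|/2}.$$

Let $\hat J$ be the sum of the $\hat J_{\mathbf j}$ with $2^{(s+d)|\mathbf j|}\le n$. Each tuple then contributes at most the smaller of the two bounds. This is at most their geometric mean with weights $1-2\epsilon$ and $2\epsilon$, which equals $C^mB^{m-1}n^{-\epsilon}2^{-s|\mathbf j|/4}$. It remains to note that $\sum_{\mathbf j}2^{-s|\mathbf j|/4}=(1-2^{-s/4})^{-m}$. ■

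**Proposition 4.** *Let $\alpha>0$, $\ell\ge0$, $e>0$, and let $D>\alpha+1$ be an integer. The best uniform approximation of $u^\alpha$ on $[\ell,\ell+e]$ by a polynomial of degree at most $D$ has error at most $C_\alpha(e/D^2)^\alpha$.*

*Proof:* By scaling we may take $e=1$. Let $k=\lfloor2\alpha\rfloor+1$. The $k$th difference with step $z$ of the function $y\mapsto|y|^{2\alpha}$ on $\mathbb R^2$ is $O(|z|^{2\alpha})$, uniformly in $y$. This is immediate for $|y|\le2k|z|$, and otherwise it follows from the bound $C_\alpha|y|^{2\alpha-k}$ on the $k$th derivatives.

The restriction $g(t)=(\ell+t^2)^\alpha$ to a line has the same property, uniformly in $\ell$. By Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), the error of best approximation of degree $2D\ge k$ on $[-1,1]$ is at most a constant times the $k$th modulus of smoothness at $1/(2D)$. For $g$ it is therefore $O(D^{-2\alpha})$. The approximating polynomial may be taken even, and we substitute $u=\ell+t^2$. ■

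For the rest of the upper bound put $\lambda=\log n$. Let $v$ be the smallest dyadic volume with $nv^{1+\sigma}\ge\lambda$, and put $b=v^\sigma$. Then $nvb\asymp\lambda$, and for non-integer $p$

$$\tau_n\asymp(b/\lambda^2)^{p-1}.\tag{9}$$

From now on $N_Q$ counts the observations in $Q$ among the first $n_1=\lfloor n/2\rfloor$, and $\mu_Q=\mathrm EN_Q$.

**Proposition 5.** *There are functions $\ell$ and $e$ computed from $X_1,\dots,X_{n_1}$, and an event $\Omega$ determined by these observations, such that $\mathrm P(\Omega^c)\le Cn^{-3}$ and the following hold on $\Omega$.*

(i) *$0\le\ell\le f\le\ell+2e$ everywhere.*

(ii) *For each base cube $Q$, we have $N_Q+\lambda\asymp nv(\bar f_Q+b)$, and $b\le e\le C\{b(\bar f_Q+b)\}^{1/2}$ on $Q$.*

(iii) *Fix $p_0$ with $1<p_0<q:=2+1/\sigma$. If $\kappa\ge1$ and $E$ has volume $O(1/(\kappa b))$, then*
$$\int_Ee^{p_0}=O\big(b^{p_0-1}\kappa^{p_0/q-1}\big).$$

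*Proof:* Consider all dyadic cubes with $v\le|Q|\le1$. Let $g$ be supported by $Q$, with $|g|\le1$. For a large constant $C_0$, Bernstein's inequality shows that

$$\Big|\sum_{i\le n_1}\{g(X_i)-\mathrm Eg(X_i)\}\Big|\le C_0\{(\mu_Q+\lambda)\lambda\}^{1/2}\tag{10}$$

fails with probability at most $2n^{-5}$. If $\mu_Q\le1$, failure requires $N_Q\ge k:=\lceil\lambda\rceil$, which has probability at most $\mu_Q^k/k!\le\mu_Qn^{-5}$. In both cases the probability of failure is at most $2\mu_Qn^{-5}$.

Let $\Omega$ be the event that (10) holds for all these cubes, with $g=1_Q$ and with $g$ ranging over a fixed basis of the polynomials of degree at most $s_0$, rescaled to $Q$. The $\mu_Q$ sum to $n_1$ at each of the $O(\lambda)$ levels, so $\mathrm P(\Omega^c)\le Cn^{-3}$.

On $\Omega$ we have $N_Q+\lambda\asymp\mu_Q+\lambda$. Moreover, for a large constant $C_1\ge1$, the empirical projection $\hat f_Q=n_1^{-1}\sum_{i\le n_1}\Pi_Q(\cdot,X_i)$ satisfies

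$$\sup_Q|\hat f_Q-f|\le e_Q:=C_1\Big(|Q|^\sigma+\frac{\{(N_Q+\lambda)\lambda\}^{1/2}}{n|Q|}\Big).$$

For each $x$ choose the smallest cube $Q\ni x$ that minimises $e_Q$, and put $e(x)=e_Q$ and $\ell(x)=(\hat f_Q(x)-e_Q)_+$. This gives (i). Comparison with the base cube gives (ii).

For (iii), consider the cubes of a dyadic volume $u\in[v,1]$. If $N_Q\lambda\le(nu^{1+\sigma})^2$, then $e_Q\le3C_1u^\sigma$. The other cubes have total volume at most $(\lambda/n)u^{-1-2\sigma}$. Since $\lambda/n\asymp b^{q-1}$, and $\sup e\to0$ by (ii), it follows that

$$|\{e>t\}|\le Cb^{q-1}t^{-q}\qquad(t\ge3C_1b).$$

Hence $\int_Ee^{p_0}\le t^{p_0}|E|+O(b^{q-1}t^{p_0-q})$. Take $t=3C_1b\kappa^{1/q}$. ■

**Proof of parts (a) and (b) of Theorem 1:** Both parts follow once we construct an estimator with

$$\operatorname{rms}\big(\hat I_p-I_p-\nu_n(pf^{p-1})\big)\le\varrho_n .\tag{11}$$

For integer $p$ this is Proposition 2 with $m=p$ and $w=1$.

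Let $p$ be a non-integer. If $p<q$, put $p_0=p$. Otherwise choose $p_0<q$ so close to $q$ that $b^{p_0-1}=o(n^{-1/2})$; this is possible because $b^{q-1}\asymp\lambda/n$. Put $\kappa=\lambda^{2p/(1-p_0/q)}$.

By Proposition 5(ii), we can choose a constant $A\ge1$ such that, on $\Omega$, $N_Q>A\lambda$ implies $\bar f_Q\ge b$. Let $E_1$, $E_2$ and $E_3$ be the unions of the base cubes on which, respectively,

$$N_Q\le A\lambda,\qquad A\lambda<N_Q\le A\kappa\lambda,\qquad N_Q>A\kappa\lambda .$$

Then $|E_2|\le C/b$ and $|E_3|\le C/(\kappa b)$.

We condition on the first $n_1$ observations and suppose that $\Omega$ holds. By (1) and Proposition 5, there is a constant $C_2\ge1$ such that $f\le B_1:=C_2b$ on $E_1$, and $\ell+2e\le B_2:=C_2\kappa b$ on $E_2$.

*Approximation.* For each $x$ we choose a polynomial $P_x(u)=\sum_mw_m(x)u^m$ as follows.

On $E_1$, let $D_1=\lfloor c_1\lambda\rfloor$, where the constant $c_1\in(0,1/2)$ is fixed below. Take $u$ times the best approximation of $u^{p-1}$ on $[0,B_1]$ of degree $D_1-1$. By Proposition 4,
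$$|P_x(f)-f^p|\le Cf\cdot(b/\lambda^2)^{p-1}.\tag{12}$$

On $E_2$, take the best approximation of $u^p$ on $[\ell(x),\ell(x)+2e(x)]$ of degree $D_2=\lceil\lambda^{1-1/p}\rceil$. It depends continuously on the interval, hence measurably on $x$. By Proposition 4,
$$|P_x(f)-f^p|\le Ce^p\lambda^{-2(p-1)}.\tag{13}$$

On $E_3$, take the Taylor polynomial of $u^p$ at $\ell(x)$ of degree $\lfloor p\rfloor$. Then
$$|P_x(f)-f^p|\le Ce^p,\qquad|P_x'(f)-pf^{p-1}|\le Ce^{p-1}.\tag{14}$$

We integrate (12)–(14), using $e^p\le e^{p_0}$, Proposition 5(iii) and (9). This gives

$$\int|P_x(f(x))-f(x)^p|\,dx\le Cb^{p_0-1}\lambda^{-2(p-1)}\le C\tau_n+o(n^{-1/2}).\tag{15}$$

*Estimation.* The integral of $w_0$ is known, and it is finite because $w_0=0$ on $E_1$. We estimate the other terms of $\int P_x(f(x))\,dx$ from the second half of the sample.

A polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded by $(2|z|+1)^D$ at each complex point $z$ (Bernstein's inequality). Combined with Cauchy's formula on the circle of radius $B_i$, this gives

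$$|w_m|\le C^{D_1}B_1^{p-m}\ \text{ on }E_1,\qquad|w_m|\le(C\kappa)^{D_2}B_2^{p-m}\ \text{ on }E_2,$$

with $C$ independent of $c_1$. Note that $(C\kappa)^{D_2}=n^{o(1)}$. We apply Proposition 3 to each $w_m1_{E_i}$, after dividing it by its supremum. If $c_1$ is small enough, the total rms error on $E_1\cup E_2$ is

$$O(b^{p-1}n^{-\epsilon/2})=o(\tau_n).\tag{16}$$

On $E_3$, the coefficient $w_m$ is a constant multiple of $\ell^{p-m}$, and $\ell^{p-m}\le f^{p-m}$. Proposition 2 therefore applies. Up to a remainder of rms at most $\varrho_n$, the error is the centred mean of $1_{E_3}P_x'(f)$ over the second half of the sample. This function differs from $pf^{p-1}$ by $o(1)$ uniformly, by (14) and because $f\le B_2\to0$ outside $E_3$.

Adding the pieces, we obtain a statistic whose conditional rms distance from $I_p+Z$ is at most $\varrho_n$ on $\Omega$. Here $Z$ is the centred mean of $pf^{p-1}$ over the second half. Since $|I_p+Z|\le(p+1)L^{p-1}$, truncating the statistic at $\pm(p+1)L^{p-1}$ does not increase this distance. After truncation, $\Omega^c$ contributes $O(n^{-3/2})$. Averaging over the permutations of the whole sample gives (11). ■

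The lower bound needs one more proposition.

**Proposition 6.** *Let $p>1$ be a non-integer. For every large integer $D$ there are probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments up to order $D$ such that, for $i=0,1$,*

$$\int u\,d\pi_i\le CD^{-2},\qquad\int u^p\,d\pi_i\le CD^{-2p},\qquad\Big|\int u^p\,d(\pi_1-\pi_0)\Big|\ge cD^{-2p}.$$

*Proof:* Let $T_D$ be the Chebyshev polynomial of degree $D$. Put $r=\lceil p\rceil+2$ and $a=1/(8rD^2)$, and expand in partial fractions

$$R(t)=\frac1{T_D(1+2t)\prod_{l=0}^{r-1}(t+la)}=\sum_u\frac{c_u}{t+u}.$$

The nodes $u$ are the points $la$ and the points $u_i=\sin^2(\theta_i/2)$, where $\theta_i=(2i-1)\pi/(2D)$ and $1\le i\le D$. We have $u_i\ge i^2/(4D^2)\ge2la$ and $|T_D'(\cos\theta_i)|=D/\sin\theta_i\ge D/(2\sqrt{u_i})$. Hence

$$|c_{u_i}|\le2^rD^{-1}u_i^{1/2-r}.$$

Also $\cos(\pi/\sqrt8)\le T_D(1-2la)\le1$, so $|c_{la}|\asymp D^{2r-2}$. It follows that

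$$\sum_u|c_u|\asymp D^{2r-2},\qquad\sum_u|c_u|u^\alpha\le CD^{2r-2-2\alpha}\quad(\alpha=1,p).$$

Since $R(t)=O(t^{-D-r})$ at infinity, $\sum_uc_uu^k=0$ for $0\le k\le D$. Integration along a keyhole contour gives

$$\Big|\sum_uc_uu^p\Big|=\frac{|\sin\pi p|}\pi\int_0^\infty t^pR(t)\,dt\ge cD^{2r-2-2p}.$$

For the last inequality, note that $R>0$ on $(0,\infty)$ and that $T_D(1+2t)\le\cosh(2D\sqrt t)\le C$ on $[a,2a]$. Take for $\pi_0$ and $\pi_1$ the normalised positive and negative parts of the measure with masses $c_u$. ■

**Proof of part (c) of Theorem 1:** We use pairs of priors on nonnegative functions $g$ with $\|g\|_{(s)}\le L$ and $1\le\int g<\infty$, so that $f=g/\int g$ belongs to $\mathscr F$.

A Poisson process of intensity $2ng$ has at least $n$ points with probability tending to one. On that event, $n$ of its points chosen at random form a sample from $f$. Suppose that:

1. the two mixtures of Poisson laws are at total variation distance at most $1/2$;
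2. with probability tending to one, $I_p(f)$ falls on opposite sides of a non-random interval of length $\Delta_n$ under the two priors.

Any estimator then yields a test between the two mixtures. Its error must therefore be at least $\Delta_n/2$ with probability at least $1/4-o(1)$ for some $f\in\mathscr F$, and the minimax risk is at least $c\Delta_n$.

If $Z_\Gamma$ is the likelihood ratio of the Poisson law of intensity $\Gamma$ with respect to that of intensity $\Gamma_*$, then

$$\mathrm E_{\Gamma_*}(Z_\Gamma Z_{\Gamma'})=\exp\int\frac{(\Gamma-\Gamma_*)(\Gamma'-\Gamma_*)}{\Gamma_*}.\tag{17}$$

Fix smooth functions $\Phi$ and $\Psi$ with compact support in $(0,1)^d$. We require $0\le\Phi\le1$, with $\Phi=1$ on $[1/4,3/4]^d$. We also require $|\Psi|\le1$, $\int\Psi=0$ and $\Psi\not\equiv0$, with $\int\Psi^p\ne0$ if $p$ is an integer. Let $\Phi_Q$ and $\Psi_Q$ be their images under the translation and dilation that map the unit cube onto $Q$.

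A sum of terms $\xi_Q|Q|^\sigma\Phi_Q$, or of terms $\xi_Q|Q|^\sigma\Psi_Q$, over disjoint cubes with $|Q|\le1$ and $|\xi_Q|\le2$, has Hölder norm at most $C$. Let $f_*=\Phi_Q/\int\Phi_Q$ for a large cube $Q$, chosen so that $\|f_*\|_{(s)}\le L/2$ and $f_*$ equals a constant $c_0>0$ on the unit cube. Below, $\delta>0$ is a sufficiently small constant.

*The first two terms of $r_n$.* These bounds are classical, and we recall the argument. The map $t\mapsto I_p(f_*+t\Psi)$ is strictly convex near zero, with its minimum at zero. Its values at $\delta$ and $\delta(1+n^{-1/2})$ thus differ by at least $cn^{-1/2}$. By (17), the corresponding $\chi^2$ divergence is at most $\exp(C\delta^2)-1$.

Next divide the unit cube into cubes $Q_i$ of volume $h\asymp n^{-2/(4\sigma+1)}$. Compare $f_*$ with $f_*+\delta h^\sigma\sum_i\xi_i\Psi_{Q_i}$, where the $\xi_i$ are independent random signs. The perturbation increases $I_p$ by at least $ch^{2\sigma}$. By (17),
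$$1+\chi^2\le\cosh(C\delta^2nh^{2\sigma+1})^{1/h}\le\exp(C\delta^4).$$

It remains to obtain $\tau_n$. We may assume that $n^{1/2}\tau_n$ exceeds a positive power of $n$, since otherwise $\tau_n=O(n^{-1/2})$. In both constructions below, $g=f_*+g'$, where $g'$ is supported by $M$ disjoint cubes outside the support of $f_*$, and its restrictions to these cubes are independent. Thus

$$I_p(f)=\frac{I_p(f_*)+Y}{(1+W)^p},\qquad W=\int g',\qquad Y=\int(g')^p.\tag{18}$$

Condition 2 holds with $\Delta_n=c\tau_n$ as soon as:

- $W$ has the same bounded mean under both priors, and standard deviation $O(n^{-1/2}\lambda^{3/2})$;
- the two means of $Y$ are bounded and differ by at least $c\tau_n$, and its standard deviations are $o(\tau_n)$.

*The tail term for non-integer $p$.* Take

$$v=(\lambda/n)^{1/(\sigma+1)},\qquad b=v^\sigma,\qquad D=\lceil30\lambda\rceil,\qquad M=\lfloor D^2/(bv)\rfloor .$$

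On each of $M$ cubes $Q$ of volume $v$, let $g'=\delta b\,\xi_Q\Phi_Q$, where $\xi_Q$ has the law $\pi_0$ or $\pi_1$ of Proposition 6.

The common mean of $W$ is $O(\delta)$, and its standard deviation is at most $bv\sqrt M=O(n^{-1/2}\lambda^{3/2})$. The means of $Y$ are $O(\tau_n)$ and differ by at least $cMvb^pD^{-2p}\asymp\tau_n$. Its standard deviation is at most $b^pv\sqrt M=o(\tau_n)$.

In each cube the number of points is a sufficient statistic. It is Poisson with mean $\Lambda\xi_Q$, where $\Lambda\le2\lambda$. Expand its probabilities in powers of $\xi_Q$. Since the moments agree up to order $D$, the total variation distance in one cube is at most $\sum_{i>D}(2\Lambda)^i/i!\le n^{-30}$. As $M=O(n\lambda)$, condition 1 holds.

*The tail term for integer $p$.* Take

$$v=n^{-1/(\sigma+1)},\qquad\beta=v^\sigma,\qquad x=n^{-1/((p-1)(2\sigma+1))},\qquad\alpha=x^\sigma,\qquad M=\lfloor n/\alpha\rfloor .$$

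Then $nv\beta=1$, $(x\alpha^2)^{p-1}=1/n$ and $\tau_n=(\alpha\beta)^{p-1}$.

Now let $\pi_0$ and $\pi_1$ be the laws of $V/p$ given that $V$ is even and odd, respectively, where $V$ is binomial with parameters $p$ and $1/2$. Their difference is a multiple of a $p$th finite difference. Their moments therefore agree up to order $p-1$ and differ at order $p$.

In each of $M$ cubes $Q$ of volume $v$, choose $M'\asymp1/x$ disjoint cubes $Q_i$ of volume $xv$ inside the region where $\Phi_Q=1$. On $Q$ put

$$g'=\delta\beta\Big\{(\zeta+\alpha)\Phi_Q+\alpha\sum_i\xi_i\Psi_{Q_i}\Big\}.$$

Here $\zeta$ is Bernoulli with mean $\alpha$ under both priors, the $\xi_i$ have law $\pi_0$ or $\pi_1$, and all these variables are independent. The function $g'$ is nonnegative. Since $\alpha\beta=(xv)^\sigma$, its Hölder norm is $O(\delta)$.

The law of $W$ is the same under both priors, with mean at most $2\delta$ and variance at most $1/n$. The contribution of $Q$ to $Y$ is at most $C\beta^pv(\zeta+\alpha)$. Hence $\mathrm EY\le C\beta^{p-1}$ and $\operatorname{Var}Y\le C\beta^{2p-2}/n=o(\tau_n^2)$.

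The integral of $(g')^p$ over $Q_i$ is a polynomial of degree $p$ in $\xi_i$, with leading coefficient $(\delta\alpha\beta)^pxv\int\Psi^p$. The two means of $Y$ therefore differ by an amount of order $MM'(\alpha\beta)^pxv\asymp\tau_n$.

To check condition 1, fix a cube $Q$ and let $P_0,P_1$ be the two mixture laws of the process in $Q$. Let $P_*$ be the Poisson law of intensity $\Gamma_*=2n\delta\beta\Phi_Q$, whose total mass is at most $2\delta$. When $\zeta=1$, the process is the superposition of a process of law $P_*$ and an independent Poisson process of total mass at most one. Hence $P_0\ge(\alpha/3)P_*$, and

$$\chi^2(P_1,P_0)\le\frac3\alpha\,\mathrm E_{P_*}\Big(\frac{dP_1}{dP_*}-\frac{dP_0}{dP_*}\Big)^2.$$

By convexity it suffices to bound the last expectation with $\zeta$ held fixed. By (17) and $\int\Psi=0$, it then equals

$$\exp\Big\{(\zeta+\alpha-1)^2\int\Gamma_*\Big\}\big(A_{11}^{M'}-2A_{01}^{M'}+A_{00}^{M'}\big),$$

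where

$$A_{ij}=\iint\exp(\omega\xi\xi')\,d\pi_i(\xi)\,d\pi_j(\xi'),\qquad\omega=2\delta\alpha^2x\int\Psi^2 .$$

The numbers $A_{ij}$ are at most $\exp(\omega)$. They differ from one another by at most $\omega^p$, because the first $p-1$ moments agree. Since $M'\omega\le1$,

$$\chi^2(P_1,P_0)\le CM'\omega^p/\alpha\le C\delta^px^{p-1}\alpha^{2p-1}=C\delta^p\alpha/n .$$

The divergence for the $M$ independent cubes is therefore at most $\exp(C\delta^p)-1$. For small $\delta$ this gives condition 1. ■

### 5.2. Proof of Theorem 2

Write $N=\|f\|_p$ and $\varepsilon=n^{-1/2}+\tau_n^{1/p}$. This is the rate in the statement.

**Proof of the lower bound:** The two-point construction above gives $n^{-1/2}$. For the second term, use the priors for non-integer $p$, with $f_*$ spread over a cube so large that $I_p(f_*)\le\tau_n$.

The numerator in (18) is then $O(\tau_n)$ with probability tending to one. The fluctuations of $W$ therefore change $I_p(f)$ by $o_p(\tau_n)$, whatever the size of $\tau_n$. With probability tending to one, the values of $I_p(f)$ under the two priors are at most $C\tau_n$ and are separated by $c\tau_n$. Their $p$th roots are separated by $c\tau_n^{1/p}$, and the same testing argument applies. ■

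**Proof of the upper bound:** We keep the notation of the proof of Theorem 1(a), and its estimator $\hat I'$ of $I'=\int_{E_1\cup E_2}f^p$. Our final estimator is truncated to $[0,L^{1-1/p}]$, so it suffices to argue conditionally on the first half of the sample, on $\Omega$.

*The case $p<2$.* Here $p_0=p$. By (15) and (16), $\operatorname{rms}(\hat I'-I')\le C\tau_n$. By Proposition 5(iii), $\int_{E_3}e^p\le C\tau_n$. Put $\hat N=(\hat I'_++\int_{E_3}\ell^p)^{1/p}$. The triangle inequality gives

$$|\hat N-N|\le|\hat I'-I'|^{1/p}+2\|e1_{E_3}\|_p ,$$

and by Jensen's inequality the rms of the right-hand side is $O(\tau_n^{1/p})$.

*The case $p>2$.* On $E_3$ we use the first-order polynomial $\ell^p+p\ell^{p-1}(u-\ell)$, whose error at $u=f$ is at most $Cf^{p-2}e^2$. We estimate $\int_{E_3}\ell^{p-1}f$ by a sample mean over the second half. Adding $\hat I'$ gives an estimator $\hat I$ of $I_p$.

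On a base cube $Q\subset E_2\cup E_3$ we have $b\le\bar f_Q$, $f\le C\bar f_Q$ and $e^2\le Cb\bar f_Q$. Both $e^p$ and $f^{p-2}e^2$ are therefore at most $Cb\bar f_Q^{\,p-1}$. By the inequalities of Hölder and Jensen, their integrals over $E_i$ are at most $CbN^{p-1}|E_i|^{1/p}$ for $i=2,3$. Using (12), (13) and (16), all errors except that of the sample mean total at most

$$C\tau_n+CN^{p-1}b^{1-1/p}\big(\lambda^{-2(p-1)}+\kappa^{-1/p}\big)\le C\varepsilon(N+\varepsilon)^{p-1}.$$

To treat the sample mean, note that (1) gives $\|f\|_\infty\le C(Nu^{-1/p}+u^\sigma)$ for every $u>0$. Hence $\|f\|_\infty\le CN^{p\sigma/(p\sigma+1)}$. The standard deviation of the sample mean is thus at most

$$Cn^{-1/2}\big(\|f\|_\infty^{p-1}N^p\big)^{1/2}\le Cn^{-1/2}(N+\varepsilon)^{p-z},\qquad z=\frac{p(\sigma+1)}{2(p\sigma+1)} .$$

Since $(p-1)\sigma<p\sigma+1$, we have $n^{-1/2}\le\tau_n^{z/p}\le\varepsilon^z$. As $\varepsilon\le N+\varepsilon\le C$, it follows that

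$$n^{-1/2}(N+\varepsilon)^{1-z}\le Cn^{-1/2}\max\{1,\varepsilon^{1-z}\}\le C\varepsilon .$$

Altogether, $\operatorname{rms}(\hat I-I_p)\le C\varepsilon(N+\varepsilon)^{p-1}$. Put $\hat N=\hat I_+^{1/p}$. If $N\le\varepsilon$, use $|\hat N-N|\le|\hat I-I_p|^{1/p}$. If $N>\varepsilon$, use $|\hat N-N|\le|\hat I-I_p|/N^{p-1}$. In both cases $\operatorname{rms}(\hat N-N)\le C\varepsilon$. ■

### 5.3. Proof of Theorem 3

Let $h=n^{-2/(2\sigma+1)}$, and take $M=\lfloor h^{-\sigma}\rfloor$ disjoint unit cubes $Q$ outside the support of the fixed density $f_*$ of Section 5.1. In each of them choose of the order of $1/h$ disjoint cubes $Q_i$ of volume $h$ on which $\Phi_Q=1$. Consider the densities

$$f_\xi=Z^{-1}\Big(f_*+\delta h^\sigma\sum_Q\Phi_Q\Big)+\sum_i\xi_i\psi_i,\qquad\psi_i=Z^{-1}\delta h^\sigma\Psi_{Q_i},$$

where $|\xi_i|\le1$ and the normalising constant $Z\in[1,2]$ does not depend on $\xi$. They belong to $\mathscr F$.

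Passing from $\xi=0$ to independent random signs increases $I_2$ by $\Delta=\sum_i\|\psi_i\|_2^2\asymp h^\sigma$. On average over the signs, it increases $\mathrm EU$ by $\sum_i\langle H,\psi_i\otimes\psi_i\rangle$.

If the maximal rms error of $U$ exceeds $\Delta/4$, we are done. Otherwise the last sum is at least $\Delta/2$. For one of the $M$ unit cubes $Q$ we then have

$$\sum_{Q_i\subset Q}\langle H,\psi_i\otimes\psi_i\rangle\ge ch^{2\sigma}.$$

Let $f\in\mathscr F$ be a translate of $f_*$ that equals $c_0$ on this cube, and let $\tilde H$ be the degenerate part of $H$ in Hoeffding's decomposition under $f$. Since $\int\psi_i=0$, we may replace $H$ by $\tilde H$ in the last display. Also $\|\sum_{Q_i\subset Q}\psi_i\otimes\psi_i\|_2\le Ch^{2\sigma+1/2}$, so the Cauchy–Schwarz inequality gives $\mathrm E_f\tilde H(X_1,X_2)^2\ge c/h$. Therefore

$$\operatorname{Var}_fU\ge\frac2{n(n-1)}\,\mathrm E_f\tilde H(X_1,X_2)^2\ge\frac c{n^2h}=ch^{2\sigma}.$$

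Since $h^\sigma=n^{-2s/(2s+d)}$, the theorem follows. ■

## References

Balakrishnan, S., Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* 47, 1893–1927.

Bickel, P.J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* 50, 381–393.

Birgé, L., Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Cai, T.T., Low, M.G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33, 2930–2956.

Cai, T.T., Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Chhor, J., Carpentier, A. (2021). Local goodness-of-fit testing for Hölder-continuous densities: minimax rates. arXiv:2109.04346.

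Cleanthous, G., Georgiadis, A.G., Lepski, O.V. (2024). Adaptive estimation of $\mathbb L_2$-norm of a probability density and related topics I. Lower bounds. arXiv:2405.16515.

DeVore, R.A., Lorentz, G.G. (1993). *Constructive approximation.* Berlin: Springer.

Giné, E., Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* 14, 47–61.

Goldenshluger, A., Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* 159, 479–543.

Goldenshluger, A., Lepski, O. (2022a). Minimax estimation of norms of a probability density: I. Lower bounds. *Bernoulli* 28, 1120–1154. Section numbering as in arXiv:2008.10979.

Goldenshluger, A., Lepski, O. (2022b). Minimax estimation of norms of a probability density: II. Rate-optimal estimation procedures. *Bernoulli* 28, 1155–1178.

Han, Y., Jiao, J., Weissman, T., Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48, 3228–3250.

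Jiao, J., Gao, W., Han, Y. (2018). The nearest neighbor information estimator is adaptively near minimax rate-optimal. *Advances in Neural Information Processing Systems* 31.

Jiao, J., Venkat, K., Han, Y., Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61, 2835–2885.

Juditsky, A., Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* 10, 187–220.

Kerkyacharian, G., Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 485–507.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24, 659–681.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Tchetgen, E., Li, L., Robins, J., van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. *Statist. Probab. Lett.* 78, 3307–3311.

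Tenreiro, C. (2020). Bandwidth selection for kernel density estimation: a Hermite series-based direct plug-in approach. Preprint 20–02, Departamento de Matemática, Universidade de Coimbra.

Wu, Y., Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 3702–3720.
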